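# Constant Step-Size Stochastic Subgradient Descent: Convergence Rate via First-Step Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the almost sure convergence rate that Bedi and Rajawat obtained for projected stochastic subgradient descent with a constant step size. The accumulated optimality gap is treated as a cost charged against a budget, and the probability of overspending is bounded by one induction that conditions on the first step. The proof needs no noise decomposition, martingale, or concentration theorem, and it does not use the smoothness assumption of the original. Both almost sure rates and the exponential tail bound follow, as does the primal rate for stochastic resource allocation. Two constants in the original statement must be corrected, as shown by counterexamples.

**Index Terms:** Stochastic subgradient, constant step size, almost sure convergence, ruin probability.

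## I. Introduction

Network resources often have to be allocated before the statistics of the channels or the traffic are known. A common remedy is to price the constraints and adjust the prices by stochastic subgradient descent (SSD). A constant step size $\epsilon$ lets the prices follow a changing environment, but leaves an optimality gap of order $\epsilon$. Since a network experiences only one run of the algorithm, the rate at which this gap is reached matters along individual sample paths.

Bedi and Rajawat [1, Theorem 1] bound the average gap after $n/\epsilon$ iterations by an $\mathcal O(1/n)$ term, an $\mathcal O(\epsilon)$ term, and a random remainder. They give almost sure rates for the remainder as $\epsilon\to0$ and as $n\to\infty$, together with a tail bound. The aim here is to derive all three from one short induction.

The theorem cannot be proved exactly as printed. The initial distance must be squared, as it already is in the proof in [1], and the tail exponent needs a problem-dependent factor. Appendix A shows that the statement is false without either correction. Every rate is retained, under fewer assumptions.

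Secs. II and III recall the problem and the algorithm. Sec. IV-A contains the whole proof of the main theorem, Sec. IV-B treats the primal problem, and Sec. V concludes. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $[c]_+=\max\{c,0\}$, and logarithms are natural.

### A. Related work

The proof in [1] divides time into epochs, sums by parts, and applies laws of large numbers to the subgradient error and to its derivative. The two limits are handled separately.

The simplest earlier route known to us is the martingale analysis of [2], [3], presented in [4, Sec. 3.4], followed by the Borel–Cantelli lemma. It splits each subgradient into its mean and an error, telescopes the squared distances, and identifies the remainder as a martingale. It then invokes the Azuma–Hoeffding inequality, which in turn rests on Hoeffding's lemma, an iteration of conditional exponential moments, and Markov's inequality. A stopped version of this argument is applied to network optimization in [5].

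Liu et al. [6] and van Parys [7] merge the descent and concentration arguments, and are closest in spirit to the present proof. They bound exponential moments using centered noise and time-varying weights, which allows them to treat unbounded domains and sub-Gaussian noise.

The induction below is adapted from the classical proof of Lundberg's ruin inequality by conditioning on the first claim [8, Ch. 4]. Exponential weights go back to Bernstein and Chernoff, and their use with drift conditions is standard [9]. The resulting tail estimate is not new: Azuma–Hoeffding gives it with twice the exponent.

The contribution is the shorter derivation. One pass over time replaces the separate telescoping and moment iterations. It bounds the probability directly, and the subgradients are never centered. Moreover, because the gap is bounded, only small exponential weights are needed, so a second-order Taylor bound replaces Hoeffding's lemma.

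## II. Problem Formulation

Consider the problem
$$
\mathsf D=\min_{\lambda\in\Lambda}g(\lambda)=g(\lambda^\star), \tag{1}
$$
where $g$ is convex and $\Lambda\subset\mathbb R^K$ is compact and convex. Fix $\Lambda_{\max}>0$ such that $\|\lambda-\lambda^\star\|\le\Lambda_{\max}$ on $\Lambda$. Given i.i.d. states $\varphi_0,\varphi_1,\dots$, one observes stochastic subgradients $f_t(\lambda)$. These are given by a fixed measurable function of $(\lambda,\varphi_t)$ and satisfy
$$
f(\lambda):=\mathbb E[f_t(\lambda)]\in\partial g(\lambda).
$$

In [1], problem (1) arises as the dual of the resource allocation problem
$$
\mathsf P=\max_{x\in\mathcal X,\;p\in\mathcal P}F(x)\quad\text{s.t.}\quad u(x)+\mathbb E[v(\varphi,p_\varphi)]\ge0, \tag{2}
$$
where $F$ and $u$ are concave, $\mathcal X$ is compact and convex, and the policy $p$ chooses an admissible action $p_\varphi$ in each state $\varphi$.

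## III. Solution via Dual Descent

### A. Basic assumptions

The assumptions in [1] are the following.

- **A1.** The law of $\varphi_t$ is non-atomic.
- **A2.** Problem (2) is strictly feasible.
- **A3.** There is $G>0$ with $\|f_t(\lambda)\|\le G$ for all $\lambda\in\Lambda$.
- **A4.** The error $e_t:=f_t-f$ is continuously differentiable on $\Lambda$, with derivative bounded in norm by $G_e$.

Theorems 1 and 2 below use only (A3).

### B. The algorithm

From a fixed $\lambda_0\in\Lambda$, the SSD iterates are
$$
\lambda_{t+1}=\mathcal P_\Lambda\big(\lambda_t-\epsilon f_t(\lambda_t)\big), \tag{3}
$$
where $\mathcal P_\Lambda$ is the Euclidean projection.

Stochastic dual subgradient descent (SDSD) is the instance of (3) used for (2), with $\Lambda=[0,\lambda_{\max}]^K$. Let $x(\lambda)$ maximize $F(x)+\langle\lambda,u(x)\rangle$ over $\mathcal X$, and let $p_t(\lambda)$ maximize $\langle\lambda,v(\varphi_t,\cdot)\rangle$ over the admissible actions, both chosen measurably. The stochastic subgradient is $f_t(\lambda)=u(x(\lambda))+v(\varphi_t,p_t(\lambda))$, and weak duality reads
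$$
\mathsf P\le g(\lambda)=F(x(\lambda))+\langle f(\lambda),\lambda\rangle. \tag{4}
$$

## IV. Convergence Rate Results

### A. Convergence rate for the SSD algorithm

Let $B_0:=\|\lambda_0-\lambda^\star\|^2$ and $H:=G\Lambda_{\max}$.

**Theorem 1.** *Assume (A3), and let $n,\epsilon>0$ be such that $T=n/\epsilon$ is an integer. Then*
$$
\min_{0\le t<T}g(\lambda_t)\le\frac1T\sum_{t=0}^{T-1}g(\lambda_t)\le \mathsf D+\frac{B_0}{2n}+\frac{\epsilon G^2}{2}+C_T(n,\epsilon), \tag{5}
$$
*where the random variable $C_T(n,\epsilon)\ge0$ satisfies, for every $\zeta>0$,*
$$
\epsilon^{\zeta-1/2}\,C_T(n,\epsilon)\to0\quad\text{a.s. as }\epsilon\to0\text{ with }n\text{ fixed}, \tag{6a}
$$
$$
n^{1/2-\zeta}\,C_T(n,\epsilon)\to0\quad\text{a.s. as }n\to\infty\text{ with }\epsilon\text{ fixed}, \tag{6b}
$$
$$
\mathbb P\big(C_T(n,\epsilon)>\nu^{\zeta-1/2}\big)\le\exp\Big(-\frac{\kappa}{4H^2}\,\nu^{2\zeta}\Big). \tag{6c}
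$$
*Here $\nu:=\max\{n,1/\epsilon\}$ and $\kappa:=\min\{n,1/\epsilon\}$.*

In [1], a run consists of $n\ge1$ epochs of $1/\epsilon\ge1$ iterations. Then $\kappa\ge1$, and (6c) gives the bound $\exp(-c\nu^{2\zeta})$ with $c=1/(4H^2)$ independent of $n$ and $\epsilon$. The bound printed in [1] is $A\exp(-\nu^{2\zeta})$. It follows from (6c) whenever $\kappa\ge4H^2$, but in general it fails for every choice of $A$ and of $C_T$ (Appendix A).

The theorem is a consequence of the following lemma.

**Lemma 1.** *Assume (A3). Let $z\in\Lambda$, $H>0$, and a measurable $h:\Lambda\to\mathbb R$ satisfy*
$$
h(\lambda)\le\langle f(\lambda),\lambda-z\rangle\quad\text{and}\quad G\|\lambda-z\|\le H\qquad\text{for all }\lambda\in\Lambda .
$$
*Then, for all $T\ge1$ and $r>0$,*
$$
\mathbb P\Big(\frac1T\sum_{t=0}^{T-1}h(\lambda_t)>\frac{\|\lambda_0-z\|^2}{2\epsilon T}+\frac{\epsilon G^2}{2}+r\Big)\le e^{-Tr^2/(4H^2)}. \tag{7}
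$$

*Proof.* Since $h\le H$, we may assume $r\le H$. Put
$$
\theta=\frac r{2H^2},\qquad a=\frac{\epsilon G^2}2+\theta H^2,\qquad V(\lambda)=\frac{\|\lambda-z\|^2}{2\epsilon}.
$$
Let $q_T(\lambda,b)$ be the probability that $\sum_{t<T}h(\lambda_t)$ exceeds the budget $b$ when $\lambda_0=\lambda$. We show by induction on $T$ that
$$
q_T(\lambda,b)\le e^{\theta(V(\lambda)+Ta-b)}\qquad\text{for all }\lambda\in\Lambda,\ b\in\mathbb R. \tag{8}
$$
For $T=0$ this holds because $q_0(\lambda,b)=\mathbf 1\{b<0\}$ and $V\ge0$.

For the inductive step, start at $\lambda$ and let $Y=\langle f_0(\lambda),\lambda-z\rangle$, so that $|Y|\le H$ and $\mathbb E Y\ge h(\lambda)$. Projection does not increase the distance to $z$, so expanding the square in (3) gives
$$
V(\lambda_1)\le V(\lambda)-Y+\epsilon G^2/2. \tag{9}
$$
We have $e^y\le1+y+y^2$ for $|y|\le1$, and $1+y\le e^y$ for all $y$. Since $\theta H\le1$,
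$$
\mathbb E\,e^{-\theta Y}\le1-\theta h(\lambda)+\theta^2H^2\le e^{\theta(\theta H^2-h(\lambda))}. \tag{10}
$$
After one step, the algorithm restarts from $\lambda_1$ with independent samples and budget $b-h(\lambda)$. Applying (8) and (9), and then (10), we obtain
$$
\begin{aligned}
q_{T+1}(\lambda,b)&=\mathbb E\,q_T\big(\lambda_1,\,b-h(\lambda)\big)\\
&\le e^{\theta(V(\lambda)+\epsilon G^2/2+Ta-b+h(\lambda))}\;\mathbb E\,e^{-\theta Y}\;\le\; e^{\theta(V(\lambda)+(T+1)a-b)}.
\end{aligned}
$$
This proves (8). The choice $b=V(\lambda_0)+T(\epsilon G^2/2+r)$ gives (7). ∎

*Proof of Theorem 1.* Inequality (5) holds with
$$
C_T(n,\epsilon):=\Big[\frac1T\sum_{t=0}^{T-1}g(\lambda_t)-\mathsf D-\frac{B_0}{2n}-\frac{\epsilon G^2}2\Big]_+. \tag{11}
$$
By the subgradient inequality, Lemma 1 applies with $h=g-\mathsf D$ and $z=\lambda^\star$. Hence $\mathbb P(C_T>r)\le e^{-Tr^2/(4H^2)}$. Since $T=\kappa\nu$, taking $r=\nu^{\zeta-1/2}$ gives (6c).

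Taking $r=3H\sqrt{(\log T)/T}$ gives the summable bound $T^{-9/4}$. In either limit each integer $T$ occurs once, so the Borel–Cantelli lemma yields
$$
C_T=\mathcal O\big(\sqrt{(\log T)/T}\,\big)\quad\text{a.s.} \tag{12}
$$
As $T$ is proportional to $1/\epsilon$ in (6a) and to $n$ in (6b), both follow. ∎

*Remark 1.* The proof gives (12) for any deterministic choice of one step size per horizon. For $\epsilon=T^{-1/2}$, this improves on the $\mathcal O(T^{-1/4})$ remainder reported in [1]. Horizons obtained by rounding a non-integer $n/\epsilon$ are covered in Appendix B.

*Remark 2.* The statement in [1] leaves $C_T$ unspecified, while its proof uses the larger variable $|T^{-1}\sum_{t<T}X_t|$ with $X_t=\langle e_t(\lambda_t),\lambda_t-\lambda^\star\rangle$. The same induction covers that choice. Use the cost $\pm X_t$, with $V=0$ and $a=4\theta H^2$, and replace (10) by $\mathbb E e^{\pm\theta X_0}\le e^{4\theta^2H^2}$. Taking $\theta=r/(8H^2)$ for $r\le2H$ gives the tail $2e^{-Tr^2/(16H^2)}$, and hence the same rates.

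### B. Convergence rate for the SDSD algorithm

Moving the reference point $z$ to the origin gives the primal result [1, Theorem 2]. Let $R_0:=\|\lambda_0\|^2$, $H':=G\sqrt K\lambda_{\max}$, and $\bar x_T:=T^{-1}\sum_{t<T}x(\lambda_t)$.

**Theorem 2.** *Assume (A3). For positive integers $n,T$ with $n/\epsilon\le T<(n+1)/\epsilon$,*
$$
F(\bar x_T)\ge\frac1T\sum_{t=0}^{T-1}F(x(\lambda_t))\ge\mathsf P-\frac{R_0}{2n}-\frac{\epsilon G^2}2-C'_T(n,\epsilon), \tag{13}
$$
*where $C'_T$ satisfies (6a)–(6c) with $H'$ in place of $H$. In (6a), the epoch length $1/\epsilon$ ranges over the integers.*

*Proof.* The first inequality follows from the concavity of $F$. Let $C'_T$ be the least nonnegative number for which the second holds. By (4), Lemma 1 applies with $h(\lambda)=\mathsf P-F(x(\lambda))$, $z=0$, and the constant $H'$. Since $\epsilon T\ge n$,
$$
\mathbb P(C'_T>r)\le e^{-Tr^2/(4H'^2)},
$$
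and $T\ge\kappa\nu$ gives (6c). A given $T$ occurs with at most $T$ pairs $(n,\epsilon)$ in (6a), and with at most one in (6b). Since $\sum_T T\cdot T^{-9/4}<\infty$, estimate (12) holds for $C'_T$, and both limits follow. ∎

## V. Conclusions

The convergence rate of constant step-size SSD reduces to the budget inequality (8), which is checked on a single iteration. That inequality supplies both almost sure rates and the tail bound, for the dual and the primal objective alike. It requires only bounded, unbiased subgradients driven by i.i.d. states on a compact convex set.

## Appendix A: Necessity of the Two Corrections

Both examples use $g(\lambda)=\lambda$ on $\Lambda=[0,25]$, so that $\lambda^\star=\mathsf D=0$. The subgradients are $f_t=1-\sigma\xi_t$, where $\xi_t=\operatorname{sign}\varphi_t$ and $\varphi_t$ is uniform on $[-1,1]$. This is the dual of (2) with $F=0$, $u=1$, and $v=-\sigma\operatorname{sign}\varphi$. Assumptions (A1)–(A4) all hold, with $G=1+\sigma$. A similar scalar instance, with Gaussian noise, is used in [7, Lemma 2].

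*The initial distance.* Take $\sigma=0$ and $\lambda_0=n=2$. The average in (5) equals $1+\epsilon/2$. With the printed definition $B_0=\|\lambda_0-\lambda^\star\|$, inequality (5) would force $C_T\ge1/2$ for every $\epsilon$, contradicting (6a) for $\zeta\le1/2$.

*The tail exponent.* Take $\sigma=24$, $\lambda_0=n=1$, and $\epsilon=1/T$, so that $\nu=T$. Fix any $\zeta\in(0,1/2]$. We show that every $C_T$ satisfying (5) obeys
$$
\mathbb P\big(C_T>T^{\zeta-1/2}\big)\ge\tfrac12\exp\big(-\tfrac34T^{2\zeta}\big)\qquad\text{for all large even }T. \tag{14}
$$
This rules out the bound $A\exp(-\nu^{2\zeta})$, and shows that the power $2\zeta$ in (6c) cannot be increased.

Each step raises the iterate by at most $23/T$, so the upper endpoint of $\Lambda$ is not reached within $T$ steps. Projection at $0$ can only raise the iterate. Therefore
$$
\lambda_t\ge1-\frac tT+\frac{24}T\sum_{s<t}\xi_s .
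$$
Averaging over $t<T$ and using (5) gives
$$
C_T\ge\frac{24W}{T^2}-\frac{625}{2T},\qquad W:=\sum_{s=0}^{T-1}(T-1-s)\,\xi_s. \tag{15}
$$

For large even $T$, let $k=\lfloor T^{2\zeta}/4\rfloor\ge T^{2\zeta}/8$ and $m=\lfloor T/(2k)\rfloor\ge T/(4k)$. Choose $k$ disjoint blocks of $m$ terms among the first $T/2$ terms of $W$. Each block sum $Z$ is symmetric, with $\mathbb EZ^2\ge mT^2/4$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality,
$$
\mathbb P\big(Z^2\ge\tfrac14\mathbb EZ^2\big)\ge\frac9{16}\,\frac{(\mathbb EZ^2)^2}{\mathbb EZ^4},
$$
together with symmetry gives $\mathbb P(Z\ge T\sqrt m/4)\ge3/32>e^{-3}$. The terms outside the blocks have a nonnegative sum with probability at least $1/2$. By independence, with probability at least $\frac12e^{-3k}$,
$$
W\ge\frac{kT\sqrt m}{4}\ge\frac{T^{3/2+\zeta}}{8\sqrt8}.
$$
On this event, (15) gives $C_T\ge(3/\sqrt8)\,T^{\zeta-1/2}-625/(2T)$, which exceeds $T^{\zeta-1/2}$ for large $T$. This proves (14).

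## Appendix B: Rounded Horizons

Theorem 1, like [1, Theorem 1], takes $T=n/\epsilon$. Suppose instead that $T=\lceil n/\epsilon\rceil$, with $C_T$ still defined by (11). Then $\epsilon T\ge n$ and $T\ge\kappa\nu$, so Lemma 1 gives (6b) and (6c) as before. Under (A4), and with all runs driven by the same states, (6a) also holds as $\epsilon\to0$ through all positive reals.

To see this, let $\lambda'_t$ be the run with step size $\epsilon'=n/T$, so that $0\le\epsilon-\epsilon'\le\epsilon^2/n$. Put $d_t=\|\lambda_t-\lambda'_t\|\le2\Lambda_{\max}$. Monotonicity of $f$ and (A4) give
$$
\langle f_t(\lambda_t)-f_t(\lambda'_t),\lambda_t-\lambda'_t\rangle\ge-G_ed_t^2.
$$
Since the projection is non-expansive, expanding the square yields
$$
d_{t+1}^2\le(1+2\epsilon G_e)\,d_t^2+4(H/n+G^2)\,\epsilon^2,\qquad d_0=0.
$$
For fixed $n$ we have $\epsilon T\le n+\epsilon$, so $\max_{t\le T}d_t=\mathcal O(\sqrt\epsilon)$ with a deterministic constant. As $g$ is $G$-Lipschitz on $\Lambda$,
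$$
C_T(n,\epsilon)\le C_T(n,\epsilon')+\mathcal O(\sqrt\epsilon).
$$
Since $\epsilon/\epsilon'\to1$, the claim follows from Theorem 1.
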